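\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\real}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}\newcommand{\I}{\mathbf{I}}\newcommand{\W}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\Gam}{\mathbf{\Gamma}}\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\e}{\mathbf{e}}\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}\newcommand{\q}{\mathbf{q}}\newcommand{\w}{\mathbf{w}}
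\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\DeclareMathOperator{\col}{Col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cond}{cond}

\title{Dense and sparse recovery via a one-row-at-a-time dual certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tasissa, Theodosis, Tolooshams and Ba showed that a convex program separates $\y=\A\x+\B\bu$ into a dense part $\x$ and an $s$-sparse part $\bu\in\real^n$, once a matrix derived from $\A$ and $\B$ has about $s\log n$ incoherent random rows. Their proof imports a dual certificate from anisotropic compressive sensing, which rests on the golfing scheme and on matrix and vector Bernstein inequalities. We give a short, self-contained proof. The certificate is built by one recursion that reads each row once, and it is analyzed with the bound $e^t\le 1+t+t^2$ and Markov's inequality. For failure probability $e^{-\beta}$, the factor $\beta^2\log n$ in the number of rows improves to $\beta+\log n$. The original statement leaves the scale of the rows unspecified. We obtain it at the scale its proof requires, and show by example that it is false at an arbitrary scale.
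\end{abstract}

\section{Introduction}

Many signals are the superposition of a smooth background and a few salient features. The dense and sparse coding model of Tasissa, Theodosis, Tolooshams and Ba \cite{TTTB} writes such a signal as $\y=\A\x+\B\bu$, with dictionaries $\A\in\real^{m\times p}$ and $\B\in\real^{m\times n}$. It estimates the two components by solving
\begin{equation}\label{eq:program}
\min_{\x\in\real^p,\ \bu\in\real^n}\ \|\G\x\|_2^2+\|\bu\|_1
\quad\text{subject to}\quad \y=\A\x+\B\bu,
\end{equation}
where the Tikhonov matrix $\G$ has full column rank. The main theorem of that paper \cite[Theorem 7]{TTTB} gives conditions under which \eqref{eq:program} returns the true pair with high probability.

Under its hypotheses, the dense part is handled by the Pythagorean theorem. The difficulty is to show that $\ell_1$ minimization recovers a fixed sparse vector, with arbitrary signs, from about $s\log n$ incoherent rows. In \cite{TTTB} this step is quoted, as Lemma 1, from Cand\`es and Plan \cite{CP} and Kueng and Gross \cite{KG}. Here we prove the whole theorem, including this step, without any external result.

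\subsection{Organization of paper}
\textbf{Section~\ref{sec:related}} reviews earlier proofs and the origins of our tools. \textbf{Section~\ref{sec:background}} sets out the model and the statement to be proved. The proof occupies \textbf{Sections~\ref{sec:certificate}} and \textbf{\ref{sec:recovery}}, and \textbf{Section~\ref{sec:special}} treats the scale of the rows. \textbf{Section~\ref{sec:conclusion}} concludes.

\subsection{Notation}
Vectors and matrices are in boldface, $v_j$ is the $j$-th entry of $\bv$, and $\bv_S$ is its restriction to an index set $S$. The standard basis vectors are $\e_j$, and $\sgn(0)=0$. We write $\col(\A)$ for the column space, $\G^\dagger$ for the pseudoinverse, $\mathcal P_V$ for the orthogonal projection onto $V$, and $E$ for expectation. Logarithms are natural. Throughout, $n\ge2$ and $1\le s\le n$.

\section{Related work}\label{sec:related}

\subsection{Dual certificates and the golfing scheme}
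Cand\`es, Romberg and Tao \cite{CRT} used a dual certificate to prove recovery from about $s\log n$ random Fourier samples. Gross \cite{Gross} introduced the golfing scheme, which builds an approximate certificate by correcting its residual with independent batches of rows. Cand\`es and Plan \cite{CP} applied the scheme to isotropic incoherent rows; see \cite[Chapter 12]{FR} for a textbook account. Kueng and Gross \cite{KG} extended it to anisotropic rows. These are the simplest earlier proofs we know, and the closest to ours. We keep their idea of correcting a residual with fresh rows, and we take from \cite{KG} the use of the inverse covariance to make each correction unbiased.

\subsection{Row-by-row updates and potential functions}
Updating with one random row at a time is the principle of stochastic gradient descent and of the randomized Kaczmarz method \cite{SV}. Controlling many coordinates through hyperbolic cosines goes back to Spencer \cite{Spencer}. Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN} use such a potential to assemble a sensing matrix row by row. Their guarantee covers all $s$-sparse vectors and takes about $s^2\log n$ rows. Burstein, Iosevich and Krause \cite{BIK} use entropic mirror descent as a proof device for uniform estimates on bounded orthonormal systems.

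\subsection{Contribution}
Two ingredients are, to our knowledge, new in this problem. The first is to clip the residual by a hyperbolic tangent before correcting it. A single one-step inequality then controls the certificate both on and off the support, with a constant step size. The second is to run the construction for $2s$ slightly perturbed sign vectors. This removes the need for any estimate on the singular values of the sampled matrix or the correlations of its columns.

\section{Technical background}\label{sec:background}

\subsection{Anisotropic random rows}
Let $F$ be a distribution on $\real^n$ for which $\Gam=E[\bc\bc^T]$, $\bc\sim F$, is invertible, and put $\Sig=\Gam^{1/2}$. The incoherence $\mu=\mu(F)$ is the least number such that, almost surely,
\begin{equation}\label{eq:incoherence}
\|\bc\|_\infty^2\le\mu\quad\text{and}\quad\|\Gam^{-1}\bc\|_\infty^2\le\mu .
\end{equation}
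Let $\lambda_{\max}(s,\mathbf X)$ and $\lambda_{\min}(s,\mathbf X)$ be the maximum and minimum of $\|\mathbf X\bv\|_2$ over $s$-sparse unit vectors $\bv$. Their ratio is $\cond(s,\mathbf X)$, and
\[
\kappa_s=\max\{\cond(s,\Sig),\,\cond(s,\Sig^{-1})\}.
\]

\subsection{The measurement model}\label{sec:model}
We use the construction of \cite{TTTB}. Let $r=\dim\col(\A)^\perp\ge1$, draw $\bc_1,\dots,\bc_r$ independently from $F$, and let $\C$ have rows $\bc_k^T/\sqrt r$. Add $m-r$ rows to $\C$ to obtain a matrix $\tilde\C$ whose columns lie in $\col(\A)^\perp$. Then $\B$ is $\tilde\C$ plus any matrix whose columns lie in $\col(\A)$. Since $\mathcal P_{\col(\A)^\perp}\B=\tilde\C$, we have
\begin{equation}\label{eq:model}
\B\h\in\col(\A)\ \Longrightarrow\ \C\h=\mathbf 0 .
\end{equation}
Nothing else about the construction will be used. Finally, put
\[
\bH=\A\G^\dagger,\qquad \mathcal T=\ker\big(\mathcal P_{\col(\B)^\perp}\bH\big)^\perp .
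\]

\subsection{The statement and the scale of the rows}\label{sec:statement}
Let $\bu^*$ be a fixed $s$-sparse vector, let $\G\x^*\in\mathcal T$, and set $\y=\A\x^*+\B\bu^*$.\footnote{We correct two misprints in \cite[Theorem 7]{TTTB}. It places $F$ on $\real^p$, although the rows have length $n$. It also writes $\G^\dagger\x^*$ for the vector $\G\x^*$ that its proof uses.} Theorem 7 of \cite{TTTB} asserts that, for an absolute constant $C_0$ and any $\beta\ge1$, the pair $(\x^*,\bu^*)$ is the unique minimizer of \eqref{eq:program} with probability at least $1-e^{-\beta}$ whenever
\begin{equation}\label{eq:printed}
r\ge C_0\,\kappa_s\,\mu\,\beta^2 s\log n .
\end{equation}

Multiplying $\bc$ by a constant changes $\mu$, but changes neither $\kappa_s$ nor $\ker(\C)$. A scale must therefore be fixed. The estimates behind the certificate quoted in \cite{TTTB}, namely \cite[Lemmas 9--12]{KG}, bound the block of $\Gam^{-1}$ on the support by $\kappa_s$ in operator norm. Over all supports, this is the normalization
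\begin{equation}\label{eq:normalization}
\lambda_{\max}(s,\Sig^{-1})^2\le\kappa_s .
\end{equation}
Every $F$ has a rescaling that satisfies it. Replace $\bc$ by $\nu\bc$ with $\nu^2=\lambda_{\max}(s,\Sig^{-1})\lambda_{\min}(s,\Sig^{-1})$, and the left side becomes $\cond(s,\Sig^{-1})$.

Our Theorem~\ref{thm:main} holds at every scale. Under \eqref{eq:normalization} it gives the assertion above (Corollary~\ref{cor:printed}). With no normalization, that assertion is false (Proposition~\ref{prop:example}).

\section{Theoretical analysis}\label{sec:analysis}

Fix a set $S$ of exactly $s$ indices containing the support of $\bu^*$. Let $K\ge1$ be any number such that
\begin{equation}\label{eq:K}
\bd^T\Gam^{-1}\bd\le K\|\bd\|_2^2\quad\text{for all $\bd$ supported on $S$}.
\end{equation}
The choice $K=\max\{1,\lambda_{\max}(s,\Sig^{-1})^2\}$ is always allowed, and $K=\kappa_s$ is allowed under \eqref{eq:normalization}. Set
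\[
\eta=\frac1{5K\mu s},\qquad \tau=\frac{\eta r}{5}=\frac{r}{25K\mu s}.
\]

\subsection{A dual certificate built one row at a time}\label{sec:certificate}

\textbf{Proof strategy:} We start from a target vector supported on $S$ and subtract a multiple of each row in turn. On average, each step moves the entries in $S$ toward zero and leaves the others unchanged. Measured by hyperbolic cosines, the entries in $S$ shrink by a factor $e^{-3\tau}$, while the others grow by at most $e^{\tau}$. A target of height about $2\tau$ lies between these two rates.

\begin{lemma}\label{lem:certificate}
Let $\w$ be a fixed vector supported on $S$ with $\|\w\|_\infty\le2\tau+1$. With probability at least $1-3ns\,e^{-\tau}$, there is a vector $\q$ such that
\begin{equation}\label{eq:certificate}
\w-\q\in\col(\C^T),\qquad \|\q_S\|_1<1,\qquad \|\q_{S^c}\|_\infty<2\tau .
\end{equation}
\end{lemma}

\begin{proof}
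For $\q\in\real^n$, let $\bd(\q)$ have entries $\tanh(q_j/2)$ on $S$ and $0$ elsewhere. Define
\[
\q^{(0)}=\w,\qquad
\q^{(k)}=\q^{(k-1)}-\eta\,\big\langle\Gam^{-1}\bc_k,\ \bd(\q^{(k-1)})\big\rangle\,\bc_k\quad(1\le k\le r).
\]
Then $\w-\q^{(r)}\in\col(\C^T)$. We show that $\q^{(r)}$ meets the other two conditions.

\medskip\noindent\textbf{1. One step}\\*
Condition on $\bc_1,\dots,\bc_{k-1}$. Write $\q=\q^{(k-1)}$, $\bd=\bd(\q)$ and $\bxi=\eta\langle\Gam^{-1}\bc_k,\bd\rangle\bc_k$. By the definition of $\Gam$, \eqref{eq:incoherence} and \eqref{eq:K}, for every $j$,
\[
E\,\xi_j=\eta d_j,\qquad
|\xi_j|\le\eta\mu\|\bd\|_1\le\eta\mu s\le1,\qquad
E\,\xi_j^2\le\eta^2\mu\,\bd^T\Gam^{-1}\bd\le\frac{\eta}{5s}\|\bd\|_2^2 .
\]
For $|t|\le1$, the bounds $e^{\pm t}\le1\pm t+t^2$ give $\cosh(a-t)\le(1+t^2)\cosh a-t\sinh a$. Hence
\begin{equation}\label{eq:step}
E\cosh(q_j-\xi_j)\le\Big(1+\frac{\eta}{5s}\|\bd\|_2^2\Big)\cosh q_j-\eta\,d_j\sinh q_j .
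\end{equation}

\noindent\textbf{2. Off the support}\\*
For $j\notin S$ we have $d_j=0$. Since $\|\bd\|_2^2\le s$, the right side of \eqref{eq:step} is at most $(1+\eta/5)\cosh q_j$. Iterating from $w_j=0$ gives $E\cosh q_j^{(r)}\le e^\tau$. By Markov's inequality,
\[
\Pr\big(|q^{(r)}_j|\ge2\tau\big)\le \frac{e^\tau}{\cosh 2\tau}\le2e^{-\tau}.
\]

\noindent\textbf{3. On the support}\\*
Let $\Phi(\q)=\sum_{j\in S}(\cosh q_j-1)$, so that $\|\q_S\|_2^2\le2\Phi(\q)$. The identity $\tanh(a/2)\sinh a=\cosh a-1$ and the bound $|\tanh a|\le\min\{1,|a|\}$ give
\[
\sum_{j\in S}d_j\sinh q_j=\Phi(\q),\qquad \|\bd\|_2^2\le\min\{s,\Phi(\q)\}.
\]
Summing \eqref{eq:step} over $S$ therefore yields
\[
E\,\Phi(\q-\bxi)\le(1-\eta)\Phi(\q)+\frac{\eta}{5s}\|\bd\|_2^2\big(\Phi(\q)+s\big)\le\Big(1-\frac{3\eta}5\Big)\Phi(\q).
\]
Iterating gives $E\,\Phi(\q^{(r)})\le e^{-3\tau}\Phi(\w)$, and $\Phi(\w)\le\frac s2e^{2\tau+1}$. Since $\|\q_S\|_1^2\le s\|\q_S\|_2^2\le2s\,\Phi(\q)$, Markov's inequality gives
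\[
\Pr\big(\|\q_S^{(r)}\|_1\ge1\big)\le2s\,E\,\Phi(\q^{(r)})\le 3s^2e^{-\tau}.
\]
The failure probabilities sum to at most $(3s^2+2(n-s))e^{-\tau}\le3ns\,e^{-\tau}$.
\end{proof}

\subsection{Dense and sparse recovery}\label{sec:recovery}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $\bu^*$ be a fixed $s$-sparse vector and let $K\ge1$ satisfy \eqref{eq:K}. With probability at least
\[
1-6ns^2\exp\Big(-\frac{r}{25K\mu s}\Big),
\]
the following holds. For every $\x^*$ with $\G\x^*\in\mathcal T$, the pair $(\x^*,\bu^*)$ is the unique minimizer of \eqref{eq:program} with $\y=\A\x^*+\B\bu^*$.
\end{theorem}

\begin{proof}
Let $\bsig=\sgn(\bu^*)$. Apply Lemma~\ref{lem:certificate} to the $2s$ targets $2\tau\bsig\pm\e_j$, $j\in S$. By the union bound, with the stated probability each target has a vector $\q$ satisfying \eqref{eq:certificate}. We work on this event.

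\medskip\noindent\textbf{1. The sparse component}\\*
Let $\h\ne\mathbf 0$ satisfy $\C\h=\mathbf 0$. Choose $j\in S$ and $\varepsilon\in\{-1,1\}$ with $\varepsilon h_j=\|\h_S\|_\infty$, and let $\q$ be the vector for the target $\w=2\tau\bsig-\varepsilon\e_j$. Since $\w-\q$ is orthogonal to $\h$,
\[
2\tau\langle\bsig,\h\rangle=\|\h_S\|_\infty+\langle\q,\h\rangle .
\]
By H\"older's inequality on $S$ and on $S^c$,
\[
2\tau\big(\langle\bsig,\h\rangle+\|\h_{S^c}\|_1\big)
\ge\big(1-\|\q_S\|_1\big)\|\h_S\|_\infty+\big(2\tau-\|\q_{S^c}\|_\infty\big)\|\h_{S^c}\|_1>0 .
\]
Consequently,
\begin{equation}\label{eq:sparse}
\|\bu^*+\h\|_1\ge\|\bu^*\|_1+\langle\bsig,\h\rangle+\|\h_{S^c}\|_1>\|\bu^*\|_1 .
\end{equation}

\noindent\textbf{2. The dense component}\\*
Let $(\x^*+\bdel,\bu^*+\h)$ be feasible, so that $\A\bdel=-\B\h$. Then $\C\h=\mathbf 0$ by \eqref{eq:model}. Moreover $\bH\G\bdel=\A\bdel\in\col(\B)$, which says that $\G\bdel\in\mathcal T^\perp$. As $\G\x^*\in\mathcal T$, the objective exceeds its value at $(\x^*,\bu^*)$ by
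\[
\|\G\bdel\|_2^2+\big(\|\bu^*+\h\|_1-\|\bu^*\|_1\big).
\]
The first term is positive unless $\bdel=\mathbf 0$, because $\G$ is injective. The second is positive unless $\h=\mathbf 0$, by \eqref{eq:sparse}.
\end{proof}

\begin{remark}
The proof is unchanged if $\|\bu\|_1$ carries a positive weight in \eqref{eq:program}.
\end{remark}

\subsection{Special cases and discussion}\label{sec:special}

By Theorem~\ref{thm:main}, recovery fails with probability at most $e^{-\beta}$ as soon as
\begin{equation}\label{eq:additive}
r\ge25K\mu s\big(\log(6ns^2)+\beta\big).
\end{equation}

\begin{corollary}[Theorem 7 of \cite{TTTB}]\label{cor:printed}
Let $F$ be normalized as in \eqref{eq:normalization}. Then the assertion of Section~\ref{sec:statement} holds with $C_0=200$, and with $\beta$ in place of $\beta^2$.
\end{corollary}

\begin{proof}
Take $K=\kappa_s$ in \eqref{eq:additive}. For $n\ge2$ and $\beta\ge1$, we have $\log(6ns^2)+\beta\le6\log n+2\beta\log n\le8\beta\log n$.
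\end{proof}

Inequality \eqref{eq:sparse} is itself a recovery theorem for $\ell_1$ minimization. For isotropic rows one may take $K=1$, which gives the noiseless theorem of \cite{CP} under the almost sure bound \eqref{eq:incoherence}. Kueng and Gross state their results under the convention
\begin{equation}\label{eq:KGscale}
\lambda_{\max}(\Gam)\,\lambda_{\min}(\Gam)=1 .
\end{equation}
At that scale one may take $K$ to be the ordinary condition number of $\Sig$, which gives the real case of \cite[Theorem 2]{KG}.

The next example plays no part in the proof. It shows that \eqref{eq:normalization} cannot be dropped from Corollary~\ref{cor:printed}, or replaced by \eqref{eq:KGscale}. The same correction is therefore needed in the version of their theorem with $\kappa_s$ \cite[Theorem 4]{KG}.

\begin{proposition}\label{prop:example}
For every $C_0$ there is an instance with $s=\beta=1$ that satisfies \eqref{eq:printed} and \eqref{eq:KGscale}, in which $(\x^*,\bu^*)$ fails to minimize \eqref{eq:program} with probability at least $3/4$.
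\end{proposition}

\begin{proof}
Let $t$ be a positive integer, $r=t^4$, $N=16r^2$ and $n=2N+2$. Let $g_i,g_i'$, $0\le i\le N$, be independent uniform signs. Let $\bc$ consist of the $N+1$ blocks
\[
\mathbf L\begin{pmatrix}g_i\\ g_i'\end{pmatrix},\qquad
\mathbf L=\begin{pmatrix}t&1/(2t)\\ 2t&0\end{pmatrix}.
\]
Then $\Gam$ is block diagonal with blocks $\mathbf L\mathbf L^T$ of determinant $1$, so \eqref{eq:KGscale} holds. The blocks of $\Gam^{-1}\bc$ are $(2tg_i',\ g_i/(2t)-tg_i')^T$, so $\mu=4t^2$. The diagonal entries of $\Gam$ and $\Gam^{-1}$ lie in $[t^2,4t^2]$, so $\kappa_1\le2$. The right side of \eqref{eq:printed} is thus at most $8C_0\sqrt r\log(32r^2+2)$, which is below $r$ for large $t$.

Take $\A=\mathbf 0$, $m=r$, $\B=\C$, $\G=\I$, $\x^*=\mathbf 0$ and $\bu^*=\e_1$. The columns of $\sqrt r\,\C$ are $\mathbf a_i=t\g_i+\g_i'/(2t)$ and $\mathbf b_i=2t\g_i$, where $\g_i,\g_i'\in\{-1,1\}^r$ collect the sampled signs. The first column is $\mathbf a_0$.

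For $\W=[\g_1\ \cdots\ \g_N]$ we have $E\|\W\W^T/N-\I\|_F^2=r(r-1)/N\le1/16$. By Markov's inequality, $\W\W^T\succeq(N/2)\I$ with probability at least $3/4$. In that case $\z=\W^T(\W\W^T)^{-1}\g_0'$ satisfies $\W\z=\g_0'$ and $\|\z\|_2^2\le2r/N$, so $\|\z\|_1\le\sqrt2\,t^2$. Then
\[
\mathbf a_0=\frac12\,\mathbf b_0+\sum_{i=1}^N\frac{z_i}{4t^2}\,\mathbf b_i .
\]
These coefficients form a vector $\bu$ with $\B\bu=\B\bu^*$ and $\|\bu\|_1\le\frac12+\frac{\sqrt2}4<1=\|\bu^*\|_1$.
\end{proof}

\subsection{Comparison to the golfing proof}
Written out in full, the proof in \cite{TTTB} contains that of \cite{KG}. The table lists what each step requires.

\begin{center}
\begin{tabular}{p{0.2\textwidth}p{0.39\textwidth}p{0.29\textwidth}}
\hline
Step & \cite{TTTB} with \cite{KG} & This paper\\
\hline
Probabilistic tools & Matrix, vector and scalar Bernstein inequalities; a binomial tail bound & Markov's inequality\\[3pt]
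Basic estimates & Four deviation lemmas & Inequality \eqref{eq:step}\\[3pt]
Certificate & Batches of two sizes, a schedule of tolerances, and resampling of failed batches & One recursion with a constant step\\[3pt]
Removing the error on $S$ & Local isometry and uniform off-support incoherence & Lemma~\ref{lem:certificate} for $2s$ targets\\[3pt]
Number of rows & $O(\kappa_s\mu s\,\beta^2\log n)$ & $O(\kappa_s\mu s\,(\beta+\log n))$\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:conclusion}
The recovery theorem for dense and sparse coding follows from one scalar inequality applied along a clipped stochastic gradient recursion. The argument also reproves the underlying compressive sensing theorem with a better dependence on the failure probability. It identifies the quantity $K$ through which anisotropy enters, and hence the scale at which the sparse condition number may take its place.

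\begin{thebibliography}{99}

\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025, 2026.

\bibitem{CP} E. J. Cand\`es and Y. Plan. A probabilistic and RIPless theory of compressed sensing. \emph{IEEE Trans. Inform. Theory} 57 (2011), 7235--7254.

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory} 52 (2006), 489--509.

\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57 (2011), 1548--1566.

\bibitem{JKN} A. Juditsky, F. K{\i}l{\i}n\c{c} Karzan and A. Nemirovski. On low rank matrix approximations with applications to synthesis problem in compressed sensing. arXiv:1001.5103, 2010.

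\bibitem{KG} R. Kueng and D. Gross. RIPless compressed sensing from anisotropic measurements. \emph{Linear Algebra Appl.} 441 (2014), 110--123. Numbering follows arXiv:1205.1423.

\bibitem{Spencer} J. Spencer. Balancing games. \emph{J. Combin. Theory Ser. B} 23 (1977), 68--74.

\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.

\bibitem{TTTB} A. Tasissa, E. Theodosis, B. Tolooshams and D. Ba. Discriminative reconstruction via simultaneous dense and sparse coding. arXiv:2006.09534.

\end{thebibliography}
\end{document}
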